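# Texture Segmentation with the Minimax Constant of an Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an image made of two fixed, distinct and independent stationary ergodic textures that occupy thick regions. A segmentation is scored by its expected number of errors per boundary pixel, away from a margin. For any class of thick regions closed under translation, complementation and magnification, we show that the minimax risk of an oracle who knows both laws converges to a finite constant, and that an unsupervised method attains this constant. If an error at distance $r$ from the boundary has weight $O(r^{-\beta})$ with $\beta>1$, no further condition on the textures is needed. For the plain error count we require that histograms over cubes of side $s$ deviate with probability $O(s^{-\alpha})$ for some $\alpha>1$, and we show that $\alpha=1$ is not enough. Under quadratic decay of covariances and an identifiability condition, a second method, told only how thick the regions are, attains the constants of all such classes simultaneously. This covers Gaussian Markov random fields with bounded spectral densities that have different variances or nonzero nearest-neighbor correlations.

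## 1 Introduction

The usual way to split an image into textured regions is to attach a vector of local statistics to each pixel and to cluster these vectors. Zheng (2020) gave consistency results for this scheme when the textures are Gaussian Markov random fields and the statistics are sample autocovariances, and speculated that higher-order statistics would extend them to other textures. In that analysis an $n\times n$ image is scanned with patches of side about $2\sqrt n$, and pixels whose patch crosses the boundary are either controlled by an assumption or left out. Yet a good method makes nearly all of its errors at those pixels. Two questions remain: how many errors are unavoidable, and how many more must be made because the textures are unknown?

For independent pixels, boundary estimation has a large theory, mostly concerned with rates of convergence (Carlstein and Krishnamoorthy, 1992; Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995; Kim and Ohn, 2026). For Gaussian textures, Arias-Castro et al. (2018) obtain minimax detection rates and Cui and Kang (2024) analyze an edge detector. The closest precedents concern time series. Ritov (1990) estimates a small change between unknown i.i.d. laws efficiently, and Ben Hariz et al. (2007) obtain the optimal rate under long-range dependence. Khaleghi and Ryabko (2016) prove consistency for all ergodic processes, and ask whether it can be combined with optimality under stronger assumptions.

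A change point is a single parameter. A boundary can have as many degrees of freedom as it has pixels, so the best constant involves both the full laws of the textures and the fine geometry of the class of boundaries. We know of no earlier result that attains this constant for unknown dependent textures, even Gaussian ones.

We prove three results, all for two fixed, distinct, independent ergodic textures on thick regions in dimension $d\ge2$.

* The oracle's minimax risk converges, and an unsupervised method that knows the class of shapes has the same limit (Theorem 2.5). The one further condition is $\alpha+\beta>1$, where $\alpha\ge0$ is a rate in the ergodic theorem and $\beta\ge 0$ is the decay exponent of the loss.
* The conclusion fails when $\alpha>0$ and $\alpha+\beta\le1$ (Theorem 2.6).
* Under covariance decay and identifiability, the class of shapes need not be known either (Theorem 3.2).

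Our methods run k-means on local histograms, then train a local rule on collages cut from the image itself. Both steps have empirical precedents: Andrearczyk and Whelan (2017) train a network on a rough segmentation of the test image, and Ustyuzhaninov et al. (2018) train on synthetic collages. Several tools are borrowed as well. The features are a version of the distributional distance (Gray, 1988), and the coarse-to-fine labeling follows Lepski (1990). Training at a random scale comes from selective prediction (Drucker, 2013; Qiao and Valiant, 2019), and stabilizing by a random perturbation from Hannan (1957). Learning the statistics of the boundary follows the compound decision approach of Robbins (1951) and Weissman et al. (2005).

Section 2 treats ergodic textures with a known class of shapes. Section 3 treats an unknown class and ends with the Gaussian example. Section 4 discusses limitations, and the appendix contains two auxiliary lemmas.

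## 2 Ergodic Textures

### 2.1 Model

We work on $\mathbb Z^d$, $d\ge2$, with the sup norm. Let $B(t,r)$ be the closed ball and $B_r=B(0,r)$. A *cube* of side $s$ is a translate of $\{0,\dots,s-1\}^d$, and its translates by $s\mathbb Z^d$ form a *grid*. The *$q$-block* of a grid cube consists of the $(2q+1)^d$ grid cubes at most $q$ steps from it.

Fix $\delta\in(0,1]$ and an integer $K\ge1$. Given real random fields $X^0,X^1$ and a labeling $\sigma:\mathbb Z^d\to\{0,1\}$, we observe
$$Z_t=X_t^{\sigma(t)},\qquad t\in I_n:=B_{(1+\delta)n}.$$
The task is to label $T_n:=B_n$, that is, the image without a margin. A cube is *pure* if $\sigma$ is constant on it. We write $\sigma_z=\sigma(z+\cdot)$.

A labeling is *thick at size $n$* if, for every $t$ and every integer $1\le s\le\delta n/K$,
$$B(t,Ks)\ \text{ contains a pure cube of side } 2s \text{ with label }\sigma(t).\tag{1}$$
Such a cube contains a cube of any given grid of side $s$. This is the corkscrew condition of Jerison and Kenig (1982).

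A *shape class* is a decreasing sequence $\mathcal S=(\mathcal S_n)$ in which $\mathcal S_n$ consists of labelings that are thick at size $n$, is invariant under translations and under $\sigma\mapsto1-\sigma$, and contains a nonconstant labeling. Let $\mathcal S_n^*$ be the set of members that are not constant on $T_n$.

For example, take a family of corkscrew sets $G\subset\mathbb R^d$ with common constants, closed under translation, complementation and dilation by factors above one. Let $\mathcal S_n$ consist of the indicators of $nG\cap\mathbb Z^d$. Smooth, Lipschitz and snowflake boundaries all arise in this way.

Let $D_t$ be the distance from $t$ to the nearest pixel with the other label, and call $t$ a *boundary pixel* if $D_t=1$. For $n\ge3$ put
$$g_n=\lceil n/\log n\rceil,\qquad T_n^+=B_{n+g_n},\qquad \ell_n(\sigma)=\#\{t\in T_n^+:D_t=1\}.$$
The slight enlargement accounts for boundary that runs just outside $T_n$.

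Fix a weight $w:\mathbb N\to[0,1]$ with $w(r)=O(r^{-\beta})$ for some $\beta\ge0$. An output is a vector $\lambda\in[0,1]^{T_n}$ of probabilities of giving label 1. Its loss, and the risk of a rule $\hat\lambda$, are
$$L_n(\lambda,\sigma)=\sum_{t\in T_n}w(D_t)\,|\lambda_t-\sigma(t)|,\qquad R_n(\hat\lambda)=\sup_{\sigma\in\mathcal S_n^*}\frac{\mathbb E L_n(\hat\lambda,\sigma)}{\ell_n(\sigma)}.$$
The choice $w\equiv1$ counts all errors, and $w=1_{[1,r]}$ counts errors in a band around the boundary. For $\sigma\in\mathcal S_n^*$ we have $D_t\le2n$ on $T_n$, so $L_n$ and $\ell_n$ depend on $\sigma$ only through its restriction to $B_{3n}$.

The *oracle risk* $R_n^*$ is the infimum of $R_n$ over all rules, which may depend on the laws of $X^0$ and $X^1$.

### 2.2 Method

**Features.** Let $[x]_i$ be $2^{-i}\lfloor2^ix\rfloor$ clipped to $[-i,i]$. The *$i$-pattern* of a field $x$ at $u$ is $\xi_u^i(x)=([x_{u+v}]_i)_{v\in B_i}$. It lies in a finite set $\mathcal A_i$. Writing $\mathbf e(\xi)$ for the unit vector of a pattern, define for a cube $Q$ of side $s$
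$$\bar H_i(x,Q)=\frac1{|Q|}\sum_{u\in Q}\mathbf e(\xi^i_u(x)).$$
Let $H_i(x,Q)$ be the same expression with the sum restricted to those $u$ for which $B(u,i)\subset Q$. It depends only on $x|_Q$, and $\|H_i-\bar H_i\|_1\le2di/s$.

The feature vector of $Q$ is $\Phi(x,Q)=(2^{-i}H_i(x,Q))_{i\ge1}$, with the Euclidean norm $\|\cdot\|$. Its population version is $\Phi_a=(2^{-i}P_i^a)_{i\ge1}$, where $P^a_i$ is the law of $\xi^i_0(X^a)$. If the textures have different laws, then $\Delta:=\|\Phi_0-\Phi_1\|>0$.

**Clustering.** Let $s_0$ be the largest power of two not exceeding $g_n$. Among the feature vectors of the dyadic cubes of side $s_0$ in $I_n$, choose two centers that minimize the k-means objective, and number them by a fair coin. The *color* of any cube in $I_n$ is the number of the center nearest to its feature vector.

Put $M=K^2+K+1$. Let $\mathcal N_j(t)$ be the set of cubes that lie in $B(t,M2^j)$ and belong to the grid of side $2^j$ with a corner at $t$.

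**Training on collages.** Let $N=\lfloor\log\log n\rfloor$, and let $k$ be the largest integer with $|\mathcal A_{2k}|\le N$. Then $k\to\infty$ and $|B_{2k}|\le\log_2N$.

A *cell rule* is a map $f:\mathcal A_{2k}\to[0,1]^{T_k}$. The *collage* of two patterns $x^0,x^1$ along a labeling $\tau$ is $x^\tau=(x_v^{\tau(v)})_v$. For a pair $p=(p_0,p_1)$ of nonnegative vectors indexed by $\mathcal A_{2k}$, set
$$\mathcal L(f,\tau;p)=\sum_{x^0,x^1}p_0(x^0)p_1(x^1)L_k(f(x^\tau),\tau),\qquad V(f;p)=\max_{\tau\in\mathcal S_k^*}\frac{\mathcal L(f,\tau;p)}{\ell_k(\tau)}.$$
Minimizing $V(\cdot\,;p)$ is a linear program. Let $F(p)$ be a measurable choice of minimizer.

Draw $J$ uniformly among the integers in $[\frac14\log_2n,\frac12\log_2n]$, and draw $\zeta_0,\zeta_1$ uniformly in $[0,1]^{\mathcal A_{2k}}$, all independently. For $z\in B_{n+k}$ and $a\in\{0,1\}$, let $Q_a$ be the first cube of $\mathcal N_J(z)$ whose whole $K$-block lies in $\mathcal N_J(z)$ and has color $a$. Label the *cell* $z+T_k$ by
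$$\lambda^z=F(p)\big(\xi^{2k}_z(Z)\big),\qquad p_a=H_{2k}(Z,Q_a)+N^{-2}\zeta_a.\tag{2}$$
If $Q_0$ or $Q_1$ does not exist, put $\lambda^z=0$.

**Assembly.** Given a coloring of cubes and cell labels $\lambda^z$, the *$(n,k)$-assembly* is defined as follows. Draw $U$ uniformly in $T_k$, and tile $\mathbb Z^d$ with the cells centered on $U+(2k+1)\mathbb Z^d$. For $t\in T_n$, consider the levels $j$ with $k^{1/3}\le2^j\le\delta n/M$. If all cubes of $\mathcal N_j(t)$ have the same color at some level, give $t$ the color found at the largest such level. Otherwise give $t$ the label assigned by its cell.

> **Algorithm 1. Segmentation by training on collages**
>
> *Input:* the image, $K$, $\delta$, $w$, and the restrictions of $\mathcal S_k$ to $B_{3k}$.
> 1. Compute the two centers and color the cubes.
> 2. Compute the cell labels (2).
> 3. Return the $(n,k)$-assembly $\hat\lambda$.

Given this input, the running time is polynomial in $n$. An unsupervised method cannot know which texture is called 0. For scoring, we give that name to the cluster whose center is closer to $\Phi_0$. Scoring with the better of the two namings, as in Zheng (2020), can only lower the loss.

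Whether the coin agrees with this naming is independent of the data, and the problem is symmetric in the two labels. We therefore assume in the proofs that it agrees.

### 2.3 Theory

**Assumption 1.** The fields $X^0$ and $X^1$ are independent, strictly stationary and ergodic. Their laws are different and do not depend on $n$.

**Assumption 2.** There is $\alpha\ge0$ with $\alpha+\beta>1$ such that, for every $\eta>0$, both $a$, and cubes $Q$ of side $s$,
$$\mathbb P\big(\|\Phi(X^a,Q)-\Phi_a\|>\eta\big)=O(s^{-\alpha}).\tag{3}$$

When $\beta>1$, Assumption 2 holds automatically with $\alpha=0$. Both assumptions are in force until Theorem 2.6. Throughout, $n$ is large, and constants and $o(\cdot)$ terms are uniform in $\sigma\in\mathcal S_n^*$.

Let $c_1=\delta/(4M)$. For a nonincreasing function $e\ge0$ define
$$\Psi(e,\rho)=\sum_{j\ge0}(j+1)^d\,2^{j(1-\beta)}\,e\big(\max\{\rho,c_12^j\}\big).$$
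Grouping pixels according to $2^j\le D_t<2^{j+1}$ and using Lemma A.1(a) gives
$$\sum_{t\in T_n}w(D_t)\,e\big(\max\{\rho,c_1D_t\}\big)\le C\,\Psi(e,\rho)\,\ell_n(\sigma).\tag{4}$$

Call level $j$ *reliable at $t$* if every pure cube in $\mathcal N_j(t)$ has its label as its color. Let $\mathcal B_a(t,r)$ be the event that $\|\Phi(X^a,Q)-\Phi_a\|>\eta$ for some $j$ with $2^j\ge r$ and some $Q\in\mathcal N_j(t)$. Put
$$\varepsilon(r)=\mathbb P(\mathcal B_0(0,r))+\mathbb P(\mathcal B_1(0,r)),\qquad e_n(r)=\big(\varepsilon(r)+\eta^{-2}\varepsilon(g_n/2)\big)1\{r\le n\}.$$

**Lemma 2.1.** *There is $\eta\in(0,\Delta/8]$, depending only on $d,K,\delta,\Delta$, with the following properties.*

*(a) Outside an event of probability at most $\eta^{-2}\varepsilon(g_n/2)$, every pure cube in $I_n$ with label $a$ and feature vector within $\eta$ of $\Phi_a$ has color $a$. Hence, for each $t$, the probability that some level with $2^j\ge r$ and $B(t,M2^j)\subset I_n$ is unreliable at $t$ is at most $e_n(r)$.*

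*(b) As $\rho\to\infty$, $\varepsilon(\rho)\to0$ and $\Psi(\varepsilon,\rho)\to0$. If $\rho_n\to\infty$, then $\Psi(e_n,\rho_n)\to0$.*

*Proof.* (a) Consider the cubes used by k-means. By (1), for each label a proportion at least $\pi_0=\pi_0(d,K,\delta)>0$ of them are pure with that label. Choose $\eta$ so that $\eta^2\le\pi_0/2$ and $\eta(1+\sqrt{12/\pi_0})\le\Delta/8$.

Call a cube good if it is pure and its feature vector is within $\eta$ of the corresponding $\Phi_a$. By Lemma A.1(b), the impure cubes have proportion at most $\eta^2$. By Markov's inequality, outside an event of the stated probability, so do the pure cubes that are not good. The good cubes of each label then have proportion at least $\pi_0/2$.

Feature vectors are at distance at most 1 from each other. Taking one good cube of each label as centers therefore gives mean squared distance at most $6\eta^2$. So for the optimal centers, some good cube of each label is within $\eta\sqrt{12/\pi_0}$ of a center. Each $\Phi_a$ is thus within $\Delta/8$ of its own center, and (a) follows.

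(b) Let $\psi_u$ be the centered indicator that $\xi^i_u(X^a)$ equals a given pattern. Let $\psi_u^l$ be the absolute value of the average of $\psi$ over the cube of side $l$ with corner $u$. For every $Q\in\mathcal N_j(0)$,
$$|\operatorname{avg}_Q\psi|\le(2M+1)^d\operatorname{avg}_{B(0,M2^j)}\psi^l+2dl2^{-j}.$$
By the pointwise ergodic theorem, the right side tends almost surely to $(2M+1)^d\,\mathbb E\psi_0^l$ as $j\to\infty$. This limit tends to 0 as $l\to\infty$. Because of the weights $2^{-i}$, it follows that $\max_{Q\in\mathcal N_j(0)}\|\Phi(X^a,Q)-\Phi_a\|\to0$ almost surely, so $\varepsilon(r)\to0$.

Also $\varepsilon(r)=O(r^{-\alpha})$, by a union bound when $\alpha>0$. Dominated convergence gives $\Psi(\varepsilon,\rho)\to0$. The additional part of $\Psi(e_n,\rho_n)$ is at most
$$\eta^{-2}\varepsilon(g_n/2)\sum_{j:\,c_12^j\le n}(j+1)^d2^{j(1-\beta)}.$$
If $\beta>1$, the sum is bounded. Otherwise the expression is at most $n^{1-\alpha-\beta}$ times a power of $\log n$. In both cases it tends to 0. ∎

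The next lemma transfers a risk bound from one image size to a larger one. We use it both for our algorithm and for the oracle.

**Lemma 2.2.** *Let $k\ge3$ be any integer with $3k\le g_n$ and $2Mk^{1/3}\le\delta n$, and let $\sigma\in\mathcal S_n^*$. Take any random coloring and cell labels that are independent of $U$. Suppose that for all $t\in T_n$ and all $r$, the probability that some level of the assembly with $2^j\ge r$ is unreliable at $t$ is at most $e(r)$, where $e$ is nonincreasing. Let $\mathcal Z$ be the set of $z\in B_{n+k}$ such that $\sigma$ is not constant on $z+T_k$. Then the $(n,k)$-assembly $\lambda$ satisfies*
$$\mathbb EL_n(\lambda,\sigma)\le\frac1{|T_k|}\sum_{z\in\mathcal Z}\mathbb EL_k(\lambda^z,\sigma_z)+C_0\big(\Psi(e,k^{1/3})+k^{-1/4}\big)\ell_n(\sigma),\tag{5}$$
*where $C_0$ depends only on $d,K,\delta,w,\beta$. Moreover,*
$$\frac1{|T_k|}\sum_{z\in B_{n+k}}\ell_k(\sigma_z)\le(1+g_k/k)^d\,\ell_n(\sigma).\tag{6}$$

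*Proof.* If a level is reliable at $t$ and shows a single color, that color is $\sigma(t)$, by (1). If it is reliable and $M2^j<D_t$, it does show a single color.

Put $R=2Mk^{1/3}$. Suppose that all levels with $2^j\ge\max\{k^{1/3},c_1D_t\}$ are reliable at $t$. By (4), the failure of this event contributes at most $C\Psi(e,k^{1/3})\ell_n(\sigma)$ in total.

If $D_t>R$, there is a largest level $j$ with $M2^j<D_t$. Either $2^j\ge D_t/(2M)$, or $j$ is the top level and $2^j>\delta n/(2M)\ge c_1D_t$. This level and all higher ones are therefore reliable, and $t$ is labeled correctly.

If $D_t\le R$, every level is reliable, so $t$ is either labeled correctly or labeled by its cell. The probability that this cell is pure is at most $dR/(2k+1)$. By Lemma A.1(a), pure cells contribute at most
$$CR^2k^{-1}\log^d(2R)\,\ell_n(\sigma)\le Ck^{-1/4}\ell_n(\sigma).$$
Each $z\in\mathcal Z$ is a cell center with probability $1/|T_k|$, which gives (5).

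For (6), each set $z+T_k^+$ lies in $T_n^+$, and each pixel belongs to at most $|T_k^+|$ of these sets. ∎

Ergodicity provides no rate, so the histogram of $2k$-patterns need not be close to their law as $k$ grows. What we show instead is that it is close to a *conditional* law of the pattern at the cell.

**Lemma 2.3.** *Let $(\xi_u)$ be a stationary field with at most $N$ values, and let $\bar H(Q)$ be its histogram on $Q$. Let $b\ge1$ be an integer, and let $J$ be uniform on an interval $\mathcal J$ of integers that are at least $b$. Given $J$, let $\bar Q$ be uniform among the cubes of side $2^{J+b}$ that contain $z$. Assume that $(J,\bar Q)$ is independent of $\xi$, and put $\bar p=\bar H(\bar Q)$.*

*(a) The conditional law of $\xi_z$ given $(J,\bar p)$ is $\bar p$.*

*(b) We have $\mathbb P(B(z,M2^J)\not\subset\bar Q)\le2dM2^{-b}$ and, with the maximum taken over cubes $Q\subset\bar Q$ of side $2^J$,*
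$$\mathbb E\max_Q\|\bar H(Q)-\bar p\|_1\le2d\,2^{-b}+\big(2bN4^{bd}/|\mathcal J|\big)^{1/2}.$$

*Proof.* (a) Condition on $J$, and write the corner of $\bar Q$ as $z-W$, with $W$ uniform on $\{0,\dots,2^{J+b}-1\}^d$. By stationarity, the field $\xi'=\xi_{z-W+\cdot}$ is independent of $W$. The vector $\bar p$ is a function of $\xi'$, and $\xi_z=\xi'_W$ has conditional law $\bar p$ given $\xi'$.

(b) The first bound follows from the uniformity of $W$. For the second, split $\bar Q$ into $4^{bd}$ cubes $Q'$ of side $2^{J-b}$. Let $v_j\in[0,1]$ be the expected squared Euclidean norm of the histogram of a cube of side $2^j$. Since $\bar p$ is the average of the $\bar H(Q')$,
$$\mathbb E\sum_{Q'}\|\bar H(Q')-\bar p\|^2=4^{bd}\,\mathbb E(v_{J-b}-v_{J+b})\le 4^{bd}\,\frac{2b}{|\mathcal J|},$$
where the sum over $J$ telescopes. Each $Q$ is a union of cubes $Q'$, up to a proportion $d2^{-b}$ of its pixels. Conclude with $\|\cdot\|_1\le\sqrt N\|\cdot\|$ and Jensen's inequality. ∎

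We now turn the oracle at a fixed size $m\ge3$ into a competitor in the linear program. Only finitely many image laws occur at size $m$. Under their sum, any rule is the $L^1$ limit of its conditional expectations given the quantized pixels. Hence there is a rule $f^m$ with $R_m(f^m)\le R_m^*+1/m$ that depends only on the $i$-pattern at the origin, for some $i$.

Choose $i_0$ so that the first $i_0$ components of $\Phi_0-\Phi_1$ together have norm above $\Delta/2$. Color each cube by the nearer of $\Phi_0$ and $\Phi_1$ in these components. A pure cube whose feature vector deviates by at most $\eta$ is then colored correctly.

Let $f^{k,m}$ be the $(k,m)$-assembly of this coloring, with each cell labeled by $f^m$, averaged over $U$. For large $k$ it depends only on the $2k$-pattern at the origin, so it is a cell rule. Define
$$\kappa_m=(1+g_m/m)^d\,(R_m^*+1/m)+C_0\big(2^d\Psi(\varepsilon,m^{1/3})+m^{-1/4}\big).$$

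**Lemma 2.4.** *Let $\bar Q_0,\bar Q_1$ be cubes of side at least $k^2$, independent of the textures, and let $\bar p_a=\bar H_{2k}(X^a,\bar Q_a)$. For fixed $m$, as $k\to\infty$,*
$$\mathbb EV(f^{k,m};\bar p)\le\kappa_m+o(1),$$
*uniformly in the cubes.*

*Proof.* Condition on the textures and the cubes. Then $\mathcal L(f^{k,m},\tau;\bar p)$ is the expected loss for the textures $X^a(u_a+\cdot)$, where $u_0,u_1$ are independent and $u_a$ is uniform on $\bar Q_a$. Lemma 2.2 applies at sizes $(k,m)$ with
$$e(r)=\sum_a\frac1{|\bar Q_a|}\sum_{u\in\bar Q_a+T_k}1\{\mathcal B_a(u,r)\}.$$
This function does not depend on $\tau$, and $\mathbb Ee(r)\le2^d\varepsilon(r)$.

For $z\in B_{k+m}$, the $i$-pattern of $X^a(u_a+\cdot)$ at $z$ has law $\bar H_i(X^a,\bar Q_a+z)$. Its $\ell^1$ distance from $P_i^a$ is at most
$$\gamma_a=\|\bar H_i(X^a,\bar Q_a)-P_i^a\|_1+4d/k.$$
Since $i$ is fixed, $\mathbb E\gamma_a\to0$ by the ergodic theorem.

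If $\tau\in\mathcal S_k^*$ is not constant on $z+T_m$, then $\tau_z\in\mathcal S_m^*$ and $\ell_m(\tau_z)\ge1$. The expected loss in this cell is thus at most
$$\big(R_m^*+1/m+|T_m|(\gamma_0+\gamma_1)\big)\,\ell_m(\tau_z).$$
Now (5) and (6) bound $\mathcal L(f^{k,m},\tau;\bar p)/\ell_k(\tau)$ by a quantity free of $\tau$. Take expectations, using that $\Psi$ is linear in $e$. ∎

**Theorem 2.5.** *Under Assumptions 1 and 2, for every shape class $\mathcal S$ there is a finite constant $\kappa(\mathcal S)$, depending also on the textures and on $w$, such that the output of Algorithm 1 satisfies*
$$\lim_{n\to\infty}R_n(\hat\lambda)=\lim_{n\to\infty}R_n^*=\kappa(\mathcal S).$$
*Moreover, its expected unweighted proportion of errors in $T_n$ tends to 0, uniformly over $\mathcal S_n^*$.*

*Proof.* Fix $\sigma\in\mathcal S_n^*$, $z\in\mathcal Z$ and $m\ge3$. Let $\mathcal E$ be the event that level $J$ is reliable at $z$. By Lemma 2.1, $\mathbb P(\mathcal E^c)\le e_n(n^{1/4})$. Since $2k\le n^{1/4}$, inequality (4) at size $k$ gives
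$$\mathbb E[L_k(\lambda^z,\sigma_z);\mathcal E^c]\le C\Psi(e_n,n^{1/4})\,\ell_k(\sigma_z)=o(1)\,\ell_k(\sigma_z).\tag{7}$$

*Step 1: on $\mathcal E$, the cube $Q_a$ exists and is pure with label $a$.* Apply (1) with $s=(K+1)2^J$ at a pixel of the cell with label $a$. This gives a $K$-block in $\mathcal N_J(z)$ with label $a$, hence with color $a$. Conversely, for each $u\in Q_a$, condition (1) with $s=2^J$ gives a pure cube with label $\sigma(u)$ in the $K$-block of $Q_a$. That cube has color $a$, so $\sigma(u)=a$.

*Step 2: replacing the training histograms.* Take $b=\lceil3\log_2N\rceil$. Apply Lemma 2.3 to the $2k$-patterns of each texture, with cubes $\bar Q_0,\bar Q_1$ that are independent given $J$. Put $\tilde p_a=\bar p_a+N^{-2}\zeta_a$.

Condition on everything except $\zeta$. On $\mathcal E$, the vectors $p$ and $\tilde p$ are uniform on two translates of a cube of side $N^{-2}$. Their total variation distance is at most $N^2\sum_a\|H_{2k}(X^a,Q_a)-\bar p_a\|_1$, and at most 1. By Lemma 2.3(b), its expectation on $\mathcal E$ is at most
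$$C2^{-b}+CN^2\Big(2^{-b}+kn^{-1/4}+\big(bN4^{bd}/\log n\big)^{1/2}\Big)=O(1/N).$$
Since $L_k\le|T_k|=o(N)$,
$$\mathbb E[L_k(\lambda^z,\sigma_z);\mathcal E]\le\mathbb EL_k\big(F(\tilde p)(\xi_z^{2k}(Z)),\sigma_z\big)+o(1).\tag{8}$$

*Step 3: the true cell behaves like a collage.* The pattern $\xi^{2k}_z(Z)$ is the collage of $\xi^{2k}_z(X^0)$ and $\xi^{2k}_z(X^1)$ along $\sigma_z$. By Lemma 2.3(a) and independence, these two patterns have law $\bar p_0\otimes\bar p_1$ given $(J,\bar p,\zeta)$. The expectation on the right of (8) therefore equals
$$\mathbb E\mathcal L(F(\tilde p),\sigma_z;\bar p)\le\ell_k(\sigma_z)\,\mathbb EV(F(\tilde p);\bar p).$$
We have $\tilde p_a\ge\bar p_a$ coordinatewise, and $\tilde p_a$ has mass at most $1+1/N$. Hence
$$V(F(\tilde p);\bar p)\le V(F(\tilde p);\tilde p)\le V(f^{k,m};\tilde p)\le V(f^{k,m};\bar p)+3|T_k|/N.$$
Together with (7), (8) and Lemma 2.4, this gives $\mathbb EL_k(\lambda^z,\sigma_z)\le(\kappa_m+o(1))\ell_k(\sigma_z)$, uniformly in $z$ and $\sigma$.

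*Step 4: conclusion.* Lemmas 2.1 and 2.2 now give $\limsup_nR_n(\hat\lambda)\le\kappa_m<\infty$ for every $m$. By Lemma 2.1(b), $\liminf_m\kappa_m=\liminf_mR_m^*$. The oracle can run Algorithm 1 and name its clusters, so $R_n^*\le R_n(\hat\lambda)$. Thus
$$\limsup_nR_n^*\le\limsup_nR_n(\hat\lambda)\le\liminf_nR_n^*\le\liminf_nR_n(\hat\lambda),$$
and both sequences converge to the same limit.

Finally, by the proof of Lemma 2.2, a pixel with $D_t>\sqrt n$ is mislabeled with probability at most $e_n(c_1\sqrt n)\to0$. The other pixels number $o(n^d)$ by Lemma A.1(b). ∎

*Remark.* For $w\equiv1$, the limit is unchanged if every rule is scored with the better of its two namings. To see this, draw the labels so that all outputs are binary. Let a rule $\lambda$ make $E$ errors under its better naming, and let $\hat\lambda$ make $E'$ errors. Output whichever of $\lambda$ and $1-\lambda$ is within Hamming distance $|T_n|/4$ of $\hat\lambda$, and output $\hat\lambda$ if neither is.

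This rule makes at most $E+|T_n|1\{E'>|T_n|/8\}$ errors. By Lemma A.1(b), the second term is at most 16 times the number of errors of $\hat\lambda$ with $D_t>\sqrt n$. By (4), its expectation is $o(\ell_n(\sigma))$.

We next show that the condition $\alpha+\beta>1$ cannot be relaxed.

**Theorem 2.6.** *Let $w(r)=r^{-\beta}$, $\alpha>0$ and $\alpha+\beta\le1$. Suppose that every $\mathcal S_n$ contains the half-spaces $1\{t_1>h\}$. For every sequence of rules $\tilde\lambda$ that does not depend on the laws, there are textures satisfying Assumption 1 and (3) such that $R_n^*=0$ for all $n$, whereas*
$$\limsup_{n\to\infty}\,n^{\alpha+\beta-1}R_n(\tilde\lambda)>0.$$
*This holds even if $\tilde\lambda$ is scored with the better naming.*

*Proof.* Let $X^1$ be i.i.d. uniform on $(1,2)$. To build $X^0$, mark each ball $B(u,2^j)$, $u\in\mathbb Z^d$, $j\ge1$, independently with probability $2^{-j(d+\alpha)}$. Almost surely each pixel lies in finitely many marked balls. Let $j(t)$ be the largest level of those containing $t$, with $j(t)=0$ if there is none.

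Fix a codebook $\theta=(\theta_{j,l})_{j\ge1,\,l\le16^{jd}}$ with entries in $(1,2)$. Let the $W_t$ be i.i.d. uniform on $(0,1)$, independent of the marks, and put $l(t)=\lceil16^{j(t)d}W_t\rceil$. Define
$$X^0_t=W_t\ \text{ if }j(t)=0,\qquad X_t^0=\theta_{j(t),l(t)}\ \text{ otherwise}.$$
This field is a factor of an i.i.d. field, so it is stationary and ergodic. The one-pixel laws of $X^0$ and $X^1$ are mutually singular, so $R_n^*=0$.

For $|t|\ge4i$, erase the marked balls of radius above $|t|/8$. The $i$-patterns at $0$ and $t$ then become independent, and each is changed with probability at most
$$\sum_{2^j>|t|/8}(2^{j+1}+2i+1)^d\,2^{-j(d+\alpha)}\le C|t|^{-\alpha}.$$
For $|t|<4i$ we have $1\le(4i)^\alpha|t|^{-\alpha}$. So the hypothesis of Lemma A.2 holds, and that lemma gives (3).

Take $n=2^{j-2}$. Let $\mathcal E_j$ be the event that a marked ball of level $j$ covers $I_n$ and that the pairs $(j(t),l(t))$, $t\in I_n$, are distinct. The first requirement has probability at least $cn^{-\alpha}$. Given it, the second has probability at least $1/2$, because $16^{jd}\ge|I_n|^2$.

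Let $\sigma$ and $\sigma'$ be the half-spaces with $h=\pm\lfloor n/3\rfloor$. They agree on at least a quarter of $T_n$ and differ on at least a quarter. Let $Y_j(\theta)\in[0,1]$ be the sum, over these two labelings, of the expected proportion of errors of $\tilde\lambda$ given $\mathcal E_j$, under the better naming.

Draw the entries of $\theta$ i.i.d. uniform on $(1,2)$. Given $\mathcal E_j$, the image is then i.i.d. uniform on $(1,2)$ under both labelings. The triangle inequality gives $\mathbb EY_j\ge1/4$. By the reverse Fatou lemma, some $\theta$ has $\limsup_jY_j(\theta)\ge1/4$.

For both labelings, $w(D_t)\ge(2n)^{-\beta}$ on $T_n$ and $\ell_n\le Cn^{d-1}$. For this $\theta$, therefore, $R_n(\tilde\lambda)\ge cn^{1-\alpha-\beta}$ infinitely often. ∎

## 3 Unknown Shape Class

Algorithm 1 is tuned to a given class. We now give the method only a reference class $\mathcal S$, for instance the class of all thick labelings, and ask it to attain $\kappa(\mathcal S')$ for every subclass $\mathcal S'$ at once. This is plausible because a long boundary repeats its local configurations many times, so their frequencies can be learned.

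### 3.1 Method

We keep the clustering, the assembly, and the values of $N$ and $k$. Only the training changes.

First, for each $a$, take a dyadic cube $Q_a$ of side $s_0$ whose $K$-block lies in $I_n$ and has color $a$. Put $\hat p_a=H_{2k}(Z,Q_a)$. If there is no such cube, set all cell labels to 0.

Second, we count the patterns seen near the boundary. Fix a grid of side $s=\lfloor n^{2/3}\rfloor$. For each grid cube $Q$ that meets $B_{n+k}$, let $\mathrm{diam}_Q$ be the diameter of the set of feature vectors in its $(K+1)$-block. Put
$$\omega_Q=\min\{1,(\mathrm{diam}_Q\cdot\log n-1)_+\},\qquad Y_Q=\sum_{z\in Q\cap B_{n+k}}\mathbf e(\xi_z^{2k}(Z)),\qquad y=\sum_Q\omega_QY_Q.$$

Third, we minimize a conservative estimate of the loss. Let $\mu_\tau(p)$ be the image of $p_0\otimes p_1$ under the collage along $\tau$. Set $\mathcal L(f,\tau;p)=0$ when $\tau$ is constant on $T_k$. Over cell rules $f$ and functions $\varphi:\mathcal A_{2k}\to[-N,N]$, solve the linear program
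$$\text{minimize }\langle\varphi,y\rangle\quad\text{subject to}\quad\mathcal L(f,\tau;\hat p)\le\langle\varphi,\mu_\tau(\hat p)\rangle\ \text{ for all }\tau\in\mathcal S_k.\tag{9}$$
It is feasible, since one may take $\varphi\equiv|T_k|$.

> **Algorithm 2. Segmentation with a learned boundary model**
>
> *Input:* as in Algorithm 1, for the reference class.
> 1. Compute the two centers and color the cubes.
> 2. Compute $\hat p$, $y$ and a solution $(\hat f,\hat\varphi)$ of (9).
> 3. Return the $(n,k)$-assembly with $\lambda^z=\hat f(\xi^{2k}_z(Z))$.

### 3.2 Theory

Say that a stationary field $X$ has *covariance decay of order $\alpha$* if there is $C$ such that, for all $i\ge1$, $t\ne0$ and $\psi,\psi':\mathcal A_i\to[-1,1]$,
$$\big|\operatorname{Cov}\big(\psi(\xi_0^i(X)),\psi'(\xi_t^i(X))\big)\big|\le C\,i^C|t|^{-\alpha}.\tag{10}$$

**Assumption 3.** Both textures have covariance decay of order 2.

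**Assumption 4.** For arbitrarily large $l$, the laws of $(X_t^{\tau(t)})_{t\in B_l}$ are linearly independent as $\tau$ ranges over the distinct restrictions of members of $\mathcal S_l$ to $B_l$.

By Lemma A.2, Assumption 3 implies Assumption 2 with $\alpha=3/2$, for every $w$. In this subsection $p=(P^0_{2k},P^1_{2k})$ denotes the true pattern laws and $\ell=\ell_n(\sigma)$. The notation $\tilde O$ hides powers of $\log n$, and hence powers of $N$ and $k$. By Lemma A.1, $n^{d-1}=\tilde O(\ell)$.

**Lemma 3.1.** *Under Assumptions 1 and 3, there are random weights $a_z\in[0,1]$, $z\in B_{n+k}$, such that $a_z=1$ on $\mathcal Z$, $\sum_za_z=\tilde O(s\ell)$ surely, and $y^\circ=\sum_za_z\mu_{\sigma_z}(p)$ satisfies*
$$\mathbb E\|y-y^\circ\|_1=\tilde O(n^{-1/6}\ell).$$

*Proof.* Call $Q$ *far* if $\sigma$ is constant on its $(K+1)$-block, and *near* otherwise. Call it *central* if it meets $\mathcal Z$. Central cubes are near. By Lemma A.1(a), the near cubes have total volume $\tilde O(s\ell)$.

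By Lemma A.2, each feature vector has total variance $\tilde O(s^{-2})$, and pure cubes have bias $O(1/s)$. This has three consequences.

* For every $Q$, $\operatorname{Var}\omega_Q=\tilde O(s^{-2})$, since $\omega_Q$ is $O(\log n)$-Lipschitz in the feature vectors.
* For far $Q$, $\mathbb P(\omega_Q\ne0)=\tilde O(s^{-2})$, by Chebyshev's inequality.
* For central $Q$, $\mathbb P(\omega_Q\ne1)=\tilde O(s^{-2})$, since by (1) its block contains pure cubes of both labels.

For $z\in Q$, let $a_z$ be 0 if $Q$ is far, 1 if $Q$ is central, and $\omega_Q$ otherwise. Then
$$y-y^\circ=\sum_{\rm far}\omega_QY_Q-\sum_{\rm central}(1-\omega_Q)\mathbb EY_Q+\sum_{\rm near}(\omega_Q-\mathbb E\omega_Q)(Y_Q-\mathbb EY_Q)+\sum_{\rm near}(\mathbb E\omega_Q)(Y_Q-\mathbb EY_Q).$$
We bound the expected $\ell^1$ norms of the four sums. The first is $\tilde O(n^ds^{-2})=\tilde O(n^{-1/3}\ell)$, and the second is $\tilde O(\ell/s)$.

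The third has $\tilde O(\ell s^{1-d})$ terms. Each is $\tilde O(s^{-1}s^{d-1})$, by the Cauchy–Schwarz inequality and Lemma A.2, so the total is $\tilde O(\ell/s)$.

The fourth has deterministic weights, so Lemma A.2 bounds it by
$$\tilde O\big((s\ell)^{1-1/d}\big)=\tilde O\big((s^{d-1}/\ell)^{1/d}\,\ell\big)=\tilde O(n^{-1/6}\ell).\qquad∎$$

**Theorem 3.2.** *Suppose that Assumptions 1, 3 and 4 hold. Then for every shape class $\mathcal S'$ with $\mathcal S'_n\subset\mathcal S_n$ for all $n$, the output $\hat\lambda$ of Algorithm 2 satisfies*
$$\lim_{n\to\infty}\ \sup_{\sigma\in\mathcal S_n'^*}\frac{\mathbb EL_n(\hat\lambda,\sigma)}{\ell_n(\sigma)}=\kappa(\mathcal S').$$
*This holds for any weight $w$, including $w\equiv1$. The algorithm uses neither the laws nor $\mathcal S'$.*

*Proof.* Fix $m$ and $\sigma\in\mathcal S_n'^*$. Let $f^m$, $f^{k,m}$ and $\kappa_m$ be those of the class $\mathcal S'$.

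*Step 1: the pattern laws.* There are $\tilde O(1)$ dyadic cubes of side $s_0$ in $I_n$. By Lemmas 2.1(a) and A.2, there is an event $\mathcal E$ of probability $1-\tilde O(n^{-1/2})$ on which all the pure ones are colored correctly and have $H_{2k}$ within $\ell^1$ distance $n^{-3/4}$ of the true law. On $\mathcal E$, the cubes $Q_a$ exist and are pure, by the argument in Step 1 of Theorem 2.5.

Put $\gamma=n^{-7/10}$. On $\mathcal E$, replacing $\hat p$ by $p$ changes the difference between the two sides of any constraint in (9) by $O(Nn^{-3/4})\le\gamma$. Also $\gamma\sum_za_z=o(\ell)$.

*Step 2: a feasible competitor.* Let $\iota(\tau)=1$ if the restriction of $\tau$ to $B_{3m}$ is not that of a member of $\mathcal S'_m$, and let $\iota(\tau)=0$ otherwise. Define
$$G(\tau)=\kappa_m1\{0\text{ is a boundary pixel of }\tau\}+\iota(\tau).$$
Apply Lemma 2.2 at sizes $(k,m)$ under the true laws, with $e=\varepsilon$. Bound the loss by $|T_m|$ in the cells with $\iota=1$. This gives
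$$\mathcal L(f^{k,m},\tau;p)\le\sum_{u\in T_k^+}G(\tau_u)\qquad\text{for all }\tau\in\mathcal S_k.$$

Take $l\ge3m$ as in Assumption 4. The linear relations among the quantized laws on $B_l$ form finite-dimensional spaces, which decrease to $\{0\}$ as the quantization is refined. So the quantized laws are linearly independent at some finite level.

Consequently there are $i$ and $\varphi_0:\mathcal A_i\to\mathbb R$, not depending on $n$, such that $\varphi_0(\xi_0^i(Z))$ has mean $G(\tau)$ under every labeling $\tau\in\mathcal S_l$. For large $n$,
$$\varphi^*(x)=\gamma+\sum_{u\in T_k^+}\varphi_0(\xi_u^i(x))$$
is a function on $\mathcal A_{2k}$ bounded by $N$, and
$$\langle\varphi^*,\mu_\tau(p)\rangle=\gamma+\sum_{u\in T_k^+}G(\tau_u)\qquad\text{for all }\tau\in\mathcal S_k.\tag{11}$$
By Step 1, the pair $(f^{k,m},\varphi^*)$ is feasible on $\mathcal E$.

*Step 3: comparison.* On $\mathcal E$, feasibility and optimality of $(\hat f,\hat\varphi)$ give
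$$\sum_{z\in\mathcal Z}\mathcal L(\hat f,\sigma_z;p)\le\langle\hat\varphi,y^\circ\rangle+\gamma\sum_za_z\le\langle\varphi^*,y^\circ\rangle+2N\|y-y^\circ\|_1+o(\ell).$$
The function $\iota$ vanishes on all translates of $\sigma$. So (11) and (6) give
$$\langle\varphi^*,y^\circ\rangle\le\kappa_m|T_k|(1+g_k/k)^d\,\ell+o(\ell).$$
By Lemma 3.1,
$$\frac1{|T_k|}\,\mathbb E\Big[\sum_{z\in\mathcal Z}\mathcal L(\hat f,\sigma_z;p);\ \mathcal E\Big]\le(\kappa_m+o(1))\,\ell.\tag{12}$$

*Step 4: reuse of the data.* Every cell centered in $\mathcal Z$ contains a boundary pixel, so $|\mathcal Z|\le|T_k|\ell$. Split $\mathcal Z$ according to the restriction of $\sigma_z$ to $B_{3k}$. There are $\tilde O(1)$ groups. Within a group, the total loss of any cell rule is linear in the pattern counts, with coefficients at most $|T_k|$. Lemma A.2 therefore gives
$$\mathbb E\sup_f\Big|\sum_{z\in\mathcal Z}\big[L_k(f(\xi_z^{2k}(Z)),\sigma_z)-\mathcal L(f,\sigma_z;p)\big]\Big|=\tilde O(\ell^{1-1/d})=o(\ell).$$
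So (12) also holds for the actual cell losses. The event $\mathcal E^c$ adds at most $|\mathcal Z|\,\mathbb P(\mathcal E^c)=o(\ell)$.

Lemmas 2.1 and 2.2 now bound the risk over $\mathcal S'$ by $\kappa_m+o(1)$. By Theorem 2.5, $\kappa_m\to\kappa(\mathcal S')$. The oracle risk gives the matching lower bound. ∎

### 3.3 Example

Let $X^0,X^1$ be independent centered stationary Gaussian fields with different covariance functions $C^0,C^1$. Suppose that both are $O(|t|^{-2})$ and that the spectral densities are bounded away from zero and infinity. This includes Gaussian Markov random fields with bounded spectral density. For those, the density is the reciprocal of a trigonometric polynomial without zeros, so the covariances decay exponentially.

**Corollary 3.3.** *For such textures the following hold.*

*(a) Theorem 2.5 applies for every $w$, including $w\equiv1$.*

*(b) Theorem 3.2 applies, for every reference class, if $C^0(0)\ne C^1(0)$ or if both covariance functions are nonzero at every coordinate unit vector.*

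*(c) Suppose that $w(1)>0$ and that each $\mathcal S_n$ contains all labelings equal to 0 on $\{t_d<0\}$ and to 1 on $\{t_d>0\}$. (These are digitized Lipschitz graphs.) Then $\kappa(\mathcal S)>0$.*

*Proof.* (a) The fields are ergodic because their covariances vanish at infinity. For two jointly Gaussian vectors, the maximal correlation between square-integrable functions equals the maximal correlation between linear functions (Kolmogorov and Rozanov, 1960). For the windows $B_i$ and $t+B_i$ with $|t|\ge4i$, the latter is at most $C|B_i||t|^{-2}$. For $|t|<4i$, (10) is trivial. So Assumption 3 holds.

(b) Distinct nondegenerate Gaussian laws are linearly independent (Yakowitz and Spragins, 1968). It is thus enough to show that the covariance matrix on $B_l$ determines $\tau\in\mathcal S_l$ there.

If the variances differ, the diagonal determines $\tau$. In the other case, two nearest neighbors share a label exactly when their covariance is nonzero, which determines $\tau$ up to complementation. For large $l$, (1) gives a pure cube containing a lag at which $C^0\ne C^1$, and this removes the ambiguity.

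(c) Put independent fair labels on $\{t_d=0\}$. Each of these pixels has $D_t=1$, and $\ell_n\le Cn^{d-1}$. Changing the label at $t$ does not change the law of the other pixels. Under either label, the conditional law of $Z_t$ given the others is Gaussian, with variance bounded above and below and with a mean of bounded second moment.

The two image laws are therefore at total variation distance at most $1-c$. So any rule errs at each such pixel of $T_n$ with average probability at least $c/2$. Summing over these pixels bounds $R_n^*$ away from zero. ∎

## 4 Discussion

Under the stated assumptions, ignorance of the textures has no first-order cost. In particular, whatever an oracle gains from higher-order statistics, or from the break in dependence across the boundary, is also gained by training on collages.

The results are asymptotic. The cell size $k$ grows extremely slowly, we give no rate of convergence to $\kappa$, and we have not run experiments. The constant is identified as a limit, not in closed form. For a class with $\kappa=0$, the theorems say only that the loss is of smaller order than the boundary size.

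We have treated two fixed textures. Their independence is what makes a collage resemble the true boundary, and the margin ensures that both are well represented in the image. We do not know whether Assumption 4 can be removed. The corresponding results for more than two textures, and for the non-stationary textures of Zheng (2020), remain open.

## Appendix A. Miscellanea

### A.1 Auxiliary results

**Lemma A.1.** *For large $n$, the following hold uniformly in $\sigma\in\mathcal S_n^*$.*

*(a) We have $\ell_n(\sigma)\ge cg_n^{d-1}$ and, for all $r\ge1$,*
$$\#\{t\in B_{n+g_n/2}:D_t\le r\}\le Cr\log^d(2r)\,\ell_n(\sigma).$$

*(b) The proportion of impure dyadic cubes of side $s_0$ in $I_n$ is $o(1)$, and $\#\{t\in T_n:D_t\le\sqrt n\}=o(n^d)$.*

*Proof.* (a) We may take $r$ to be an integer. We first claim that if $D_t\le r\le\delta n$, then $B(t,2r)$ contains at least $cr^{d-1}$ boundary pixels. For $r<K$, one such pixel is enough.

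For $r\ge K$, (1) gives two pure cubes of side $2\lfloor r/K\rfloor$ in $B(t,2r)$, one with each label. Move the first onto the second, one coordinate at a time. At some step the proportion of label 1 changes by at least $1/d$. So at least a proportion $1/d$ of the lines through the cube in that direction carry both labels within $B(t,2r)$. Each of these lines contains a boundary pixel, which proves the claim.

Applying the claim at a boundary pixel of $T_n$ with $r=\lfloor g_n/4\rfloor$ gives the lower bound on $\ell_n$.

For $r\le g_n/4$, take a maximal subset of the pixels being counted whose mutual distances exceed $4r$. The balls of radius $2r$ around its points are disjoint and lie in $T_n^+$, so it has at most $C\ell_n/r^{d-1}$ points. The balls of radius $4r$ cover all the pixels being counted, which gives the bound $Cr\ell_n$. For $r>g_n/4$, use $n^d\le(g_n\log n)^d\le Cr\log^d(2r)\,\ell_n$.

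(b) Fix $h$ with $2^h\ge4K$. Apply (1) at a central pixel of a dyadic cube of side $2^j\in[2^h,\delta n]$. This shows that the cube contains a pure dyadic cube of side $2^{j-h}$. Every $h$ generations therefore multiply the impure volume by at most $1-2^{-hd}$. The number of generations between sides $\delta n$ and $s_0$ tends to infinity, which proves the first statement.

A pixel with $D_t\le\sqrt n$ lies either in an impure cube of side $s_0$ or within $\sqrt n$ of a face of its cube. This proves the second statement. ∎

**Lemma A.2.** *Suppose that the two textures are independent, stationary and satisfy (10) for some $0<\alpha\le d$. For any labeling, any finite set $A\subset\mathbb Z^d$ and any deterministic weights $a_z\in[0,1]$,*
$$\mathbb E\Big\|\sum_{z\in A}a_z\big(\mathbf e(\xi_z^i(Z))-\mathbb E\,\mathbf e(\xi_z^i(Z))\big)\Big\|^2\le C\,i^C|A|^{2-\alpha/d}.$$
*For a cube $Q$ of side $s$, $\mathbb E\|\Phi(Z,Q)-\mathbb E\Phi(Z,Q)\|^2\le Cs^{-\alpha}$. When $\alpha=d$, these bounds carry extra factors $\log(2|A|)$ and $\log(2s)$. Finally, $\|\mathbb E\Phi(X^a,Q)-\Phi_a\|\le C/s$, so (3) holds when $\alpha<d$.*

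*Proof.* A bounded function of $\xi_z^i(Z)$ is a bounded function of the pair $(\xi^i_z(X^0),\xi_z^i(X^1))$. The covariance of two such functions is the mean of their conditional covariance given $X^1$, plus the covariance of their conditional means. By independence, (10) bounds each term.

Take the same function at both sites, with independent random signs as its values on $\mathcal A_i$, and average over the signs. This bounds the expected inner product of the centered vectors at $z\ne z'$ by $2Ci^C|z-z'|^{-\alpha}$. The first claim now follows from
$$\sum_{z'\in A\setminus\{z\}}|z-z'|^{-\alpha}\le\sum_{0<|t|\le|A|^{1/d}}|t|^{-\alpha}.$$

Summing over $i$ with weights $4^{-i}$ gives the bound for $\Phi$. The bias bound follows from $\|H_i-\bar H_i\|_1\le2di/s$, and Chebyshev's inequality then gives (3). ∎
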